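# Minimax-Optimal Planning for LLM Agents via Prompt Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Chen, Zhang and Yang (2024) model a large language model (LLM) agent as a Planner that issues subgoals in a partially observable environment with one of $N$ possible dynamics. Given an exploration policy that separates these dynamics by $\eta$ in squared Hellinger distance, they prove a regret of $\tilde{\mathcal O}(H^{3/2}\sqrt{T/\eta})$ over $T$ episodes of length $H$. We determine the minimax regret of this problem up to absolute constants. For all $H,N\ge2$, $T\ge1$ and $\eta\le1/2$, it is
$$\Theta\Big(H\min\Big\{T,\ \eta^{-1}\log\big(1+\eta\sqrt{NT}\big)\Big\}\Big).$$
The rate is attained by a Planner that knows the candidate dynamics only through the LLM and whose prompts have length logarithmic in $T$. For imperfectly pretrained models, the same rate holds up to two additive error terms, and we show that both are unavoidable. This guarantee requires the pretraining data to cover a single episode, whereas the earlier coverage coefficient can be exponential in $T$.

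## 1 Introduction

An LLM agent combines a language model that proposes subgoals, a controller that executes them, and a perception module that describes the outcome. He et al. (2024) call these components the Planner, the Actor and the Reporter (PAR). They show that an ideally pretrained LLM averages expert policies over a posterior on a latent variable $z\in\mathcal Z$. Their main result, Theorem 4.6, is that an $\epsilon$-greedy Planner satisfies
$$\mathrm{Reg}_z(T)\le\tilde{\mathcal O}\Big(H^{3/2}\sqrt{T\eta^{-1}\log(c_{\mathcal Z}N\sqrt T)}\Big),\tag{1}$$
where $N=|\mathcal Z|$ and $c_{\mathcal Z}$ bounds the ratios of prior probabilities. Their Theorem 5.7 extends (1) to imperfect pretraining, assuming that the pretraining data cover the whole online history.

These results leave three questions open. **(a)** What is the optimal regret as a function of $H,N,T$ and $\eta$? **(b)** Can a Planner attain it by prompting alone? **(c)** How much coverage suffices, and what is the true cost of pretraining error?

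For Question (a), we show that the answer is $H\min\{T,\mathcal R\}$ up to constants (Theorems 4.4 and 4.6), where
$$\mathcal R:=\eta^{-1}\log\big(1+\eta\sqrt{NT}\big).$$
This is always smaller than (1) by a factor of order at least $\sqrt H$, and it does not involve $c_{\mathcal Z}$.

Logarithmic growth in $T$ alone is not new, since the standard identify-then-commit argument gives $H\eta^{-1}\log(NT)$ when the models are known. Likewise, a bandit algorithm over the $N$ optimal policies gives $H\sqrt{NT}$. Our rate is at most the better of these two, and can be smaller by an unbounded factor. For example, when $N\le T$ and $\eta=\log T/\sqrt{NT}$, it improves on both by a factor of order $\log T/\log\log T$.

For Question (b), we change how the LLM is prompted (§4). The Planner holds a library of transcripts, each of which makes the LLM behave as if one latent variable were true. Real episodes are used to rank these transcripts and to choose among them. They never accumulate in the prompt.

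This design also answers Question (c). If the library consists of held-out pretraining documents, only the last episode of a prompt is out of distribution. Theorem 5.3 therefore needs only one-episode coverage, and Proposition 5.4 shows that its two error terms are tight.

## 2 Preliminaries and Related Works

**In-Context Decision Making.** The Bayesian account of in-context learning was developed by Xie et al. (2021) and Zhang et al. (2023). Regret guarantees for pretrained sequence models appear in Lee et al. (2023), Lin et al. (2023), Liu et al. (2023) and He et al. (2024). The last three control pretraining error through coverage or distribution ratios of online histories. Retrieval has been used empirically for in-context control (Schmied et al., 2024). That autoregressive generation implicitly samples a latent variable is also known (Fong et al., 2023; Zhang et al., 2024).

**Finite Model Classes.** Chen et al. (2022) and Mutti and Tamar (2024) obtain logarithmic regret for known, separated MDPs by identifying the model and then committing. The setting of Mutti and Tamar with revealing policies is the closest to ours, and they give only an upper bound for it. Without separation, Hong et al. (2020) prove square-root regret for latent bandits.

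**Techniques.** Our last stage is Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) with arm-dependent biases. Biasing arms to obtain unequal guarantees is an idea of Lattimore (2015), who also considered guarantees linear in the rank. Biased Tsallis-INF appears in Marinov and Zimmert (2021). We also use the robust test of Suresh (2021), the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024b), and the Hellinger analysis of imitation (Foster et al., 2024a). Proposition 5.4(i) adapts the unseen-state construction of Rajaraman et al. (2020). We prove the versions that we need.

## 3 Theoretical Framework

### 3.1 Planner-Actor-Reporter System

We use the model of He et al. (2024). Tasks $\omega$, observations $o$ and subgoals $g$ are tokens in a finite vocabulary $\mathfrak L$. The Actor and the physical environment are summarized by $z\in\mathcal Z$, where $|\mathcal Z|=N\ge2$. This variable determines the transition kernel of a hidden state $s_h$ under a subgoal.

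An episode has $H\ge2$ steps. At step $h$, the Reporter emits $o_h\sim\mathbb O(\cdot\mid s_h)$ and the Planner receives the reward $r_h(o_h,\omega)\in[0,1]$. Write $\tau_h=(o_1,g_1,\dots,o_h)$. Under a policy $\pi$, the trajectory has law
$$\mathbb P_z^\pi(\tau_H)=\pi(\tau_H)\,\mathbb P_z(\tau_H),$$
where the two factors collect the conditional probabilities of the subgoals and of the observations. The expected total reward is $\mathcal J_z(\pi,\omega)$. It is maximized by an expert policy $\pi_z^*(\omega)$, which may be randomized.

Let $D_{\rm H}^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Recall that $D_{\rm H}$ is a metric, that $D_{\rm H}^2\le D_{\rm TV}\le\sqrt2D_{\rm H}$, and that $D_{\rm H}^2$ is at most the KL and $\chi^2$ divergences.

### 3.2 Performance Metric and Pretraining

**Pretraining.** A document is generated by drawing $z\sim\mathcal P_{\mathcal Z}$ and then $T_{\rm p}$ independent episodes. Tasks are drawn from $\mathcal P_\Omega$ and subgoals from a behavior policy $\pi^b$. Each episode has $2H$ tokens, and the training label at a subgoal position is the expert's subgoal.

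Let $\mathtt{LLM}_z(\cdot\mid S)$ be the law of the label after a prompt $S$ when $z$ is known. It is the next-observation law at observation positions and the expert policy at subgoal positions. The ideal model is
$$\mathtt{LLM}(\cdot\mid S)=\sum_z\mathbb P(z\mid S)\,\mathtt{LLM}_z(\cdot\mid S),\qquad \mathbb P(z\mid S)\propto\mathcal P_{\mathcal Z}(z)\,\mathbb P_z(S),\tag{2}$$
where $\mathbb P_z(S)$ is the product of the conditional probabilities of the observations in $S$ (He et al., Propositions 4.2 and B.1). We denote the pretrained models by $\widehat{\mathtt{LLM}}$ and $\hat{\mathbb O}$. The former always outputs a token of the type required at that position.

**Performance Metric.** Deployment uses $\hat{\mathbb O}$, and we write $\hat{\mathbb P}_z^\pi$ and $\hat{\mathcal J}_z$ for the resulting laws and values. For an arbitrary fixed task sequence,
$$\mathrm{Reg}_z(T)=\sum_{t=1}^T\mathbb E\Big[\max_\pi\hat{\mathcal J}_z(\pi,\omega^t)-\hat{\mathcal J}_z(\pi^t,\omega^t)\Big],$$
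where $\pi^t$ is the policy executed in episode $t$.

## 4 LLM Planning via Prompt Retrieval

The following three conditions are those behind (1).

**Definition 4.1 (Perfect Setting).** The system is perfect if $\hat{\mathbb O}=\mathbb O$ and $\widehat{\mathtt{LLM}}=\mathtt{LLM}$ on all prompts of at most $T_{\rm p}$ episodes.

**Definition 4.2 ($\eta$-distinguishability).** Let $\pi_{\tt exp}$ be a task-independent policy and put $P_z:=\mathbb P_z^{\pi_{\tt exp}}$. The policy is $\eta$-distinguishable, for $\eta\in(0,1]$, if $D_{\rm H}^2(P_z,P_{z'})\ge\eta$ whenever $z\ne z'$.

**Assumption 4.3 (Prior coverage).** The Planner knows a number $p>0$ with $\mathcal P_{\mathcal Z}(z)\ge p$ for all $z$.

If prior ratios are bounded by $c_{\mathcal Z}$, one can take $p=1/(c_{\mathcal Z}N)$.

### 4.1 Transcripts and Committees

Fix a task $\omega_0$. A *transcript* $D_i$ is a sequence of complete episodes. Used as a prompt prefix, it defines two objects.

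- The law $Q_i$ of one further episode with task $\omega_0$, subgoals from $\pi_{\tt exp}$, and observations from $\widehat{\mathtt{LLM}}$.
- The policy $\pi_i(\cdot\mid\tau_h,\omega)=\widehat{\mathtt{LLM}}(\cdot\mid D_i,\omega,\tau_h)$.

A single transcript may mislead the LLM, so the Planner acts through sets of transcripts, called *committees*. The policy of a committee $\mathcal C$ is given by
$$\sqrt{\bar\pi_{\mathcal C}(g\mid\tau_h,\omega)}\ \propto\ \operatorname*{median}_{i\in\mathcal C}\sqrt{\pi_i(g\mid\tau_h,\omega)},\tag{3}$$
and is arbitrary if all the medians vanish.

### 4.2 Planning Algorithm

Set
$$\rho=\frac{\sqrt\eta}{60},\quad k=\lceil24\log(2NT)\rceil,\quad M=\Big\lceil\frac{4k}p\Big\rceil,\quad n=\lceil200\mathcal R\rceil,$$
$$\gamma=\eta+\frac1{\sqrt{NT}},\qquad m_0=\Big\lceil\frac1\eta\log\frac{10^7HT}{p^2\eta}\Big\rceil.$$

**Algorithm 1 (Planning with a Prompt Library).** The input is a library $D_1,\dots,D_M$.

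1. **Group, without interaction.**
   - For each pair $i<j$, average $(\sqrt{Q_i}-\sqrt{Q_j})^2/(Q_i+Q_j)$ over $\lceil\rho^{-2}\log(M^2T)\rceil$ trajectories simulated from $(Q_i+Q_j)/2$. Link $i$ and $j$ if the average is at most $8\rho^2$. Link each $i$ to itself.
   - In one pass, discard the transcripts with fewer than $k$ links.
   - In each remaining connected component, the first $k$ members form a committee and the first member is its representative. Act arbitrarily unless there are exactly $N$ components, each of size at least $k$.

2. **Rank.** Run $\pi_{\tt exp}$ for $\min\{n,T\}$ episodes. For representatives $i<j$, declare that $i$ defeats $j$ if
$$\sum_t\frac{Q_i(\tau_H^t)-Q_j(\tau_H^t)}{Q_i(\tau_H^t)+Q_j(\tau_H^t)}\ge0\qquad(0/0:=0),$$
and that $j$ defeats $i$ otherwise. Number the committees $1,\dots,N$ by increasing number of defeats.

3. **Select.** Let $c_1=0$, let $c_j=(j-1)\gamma+1/(\gamma T)$ for $j\ge2$, and let $\hat L_0=0$. In the $s$-th remaining episode, compute
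$$x_s=\operatorname*{argmin}_{x\in\Delta([N])}\Big\{\langle x,\hat L_{s-1}+(T+s)c\rangle-4\sqrt T\sum_j\sqrt{x_j}\Big\}.$$
Follow committee $A_s\sim x_s$ for the whole episode. Observe $\ell_s=1-H^{-1}\sum_hr_h$ and set $\hat L_s=\hat L_{s-1}+\ell_se_{A_s}/x_{s,A_s}$.

Stage 2 may stop long before it could identify $z$. It only moves the correct committee toward the top of the ranking, and the biases $c_j$ turn this partial information into lower regret.

In the perfect setting, the LLM writes its own library. Each $D_i$ is generated independently and has $m_0$ episodes, with task $\omega_0$, subgoals drawn from $\pi_{\tt exp}$, and observations sampled autoregressively from the LLM.

**Theorem 4.4 (Regret under Perfect Setting).** *Suppose that the system is perfect, $\pi_{\tt exp}$ is $\eta$-distinguishable, Assumption 4.3 holds, and $T_{\rm p}>m_0$. For every $z$ and every task sequence, Algorithm 1 satisfies*
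$$\mathrm{Reg}_z(T)\le H\min\Big\{T,\ \frac{230}{\eta}\log\big(1+\eta\sqrt{NT}\big)\Big\}.$$
*The same bound is attainable if the LLM returns only samples rather than token probabilities.*

*Proof.* See §B.1. ∎

**Remark 4.5.** Bound (1) assumes $T\le T_{\rm p}$, whereas Theorem 4.4 allows $T$ to be exponential in $\eta T_{\rm p}$. In the remaining case $T\le T_{\rm p}\le m_0$, with $p=1/(c_{\mathcal Z}N)$, we have $T=\mathcal O(H\eta^{-1}\log(c_{\mathcal Z}NT))$. Then (1) is of the trivial order $HT$.

Our Planner uses the rewards and the LLM's observation predictions, as does the world-model Planner of He et al. It costs more computation than $\epsilon$-greedy. It makes $k$ queries for token probabilities per step, after preprocessing that is polynomial in $H$, $1/p$, $1/\eta$ and $\log T$.

### 4.3 A Matching Lower Bound

**Theorem 4.6 (Minimax Lower Bound).** *Let $H,N\ge2$, $T\ge1$ and $\eta\in(0,1/2]$. There is a perfect instance with $N$ latent variables, a uniform prior and an $\eta$-distinguishable policy on which every Planner satisfies*
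$$\max_z\mathrm{Reg}_z(T)\ge\frac{H-1}{82}\min\Big\{T,\ \frac1\eta\log\big(1+\eta\sqrt{NT}\big)\Big\}.$$
*This holds even if the Planner knows all $N$ models.*

*Proof.* See §B.2. ∎

In the worst case, therefore, prompting the LLM is as effective as knowing the whole model class.

## 5 Performance under Practical Setting

### 5.1 Pretraining Errors and Coverage

Regard the pretrained models as fixed, and define
$$\varepsilon_{\tt LLM}=\mathbb E_S\,D_{\rm H}^2\big(\mathtt{LLM}(\cdot\mid S),\widehat{\mathtt{LLM}}(\cdot\mid S)\big),\qquad\varepsilon_{\tt Rep}=\sup_sD_{\rm H}^2\big(\mathbb O(\cdot\mid s),\hat{\mathbb O}(\cdot\mid s)\big).$$
Here $S$ is the prefix before a uniformly random position of a fresh document.

**Assumption 5.1 (One-episode coverage).** There is $\lambda\ge1$ such that, for all $z$ and $\tau_H$,
$$\mathbb P_z^\pi(\tau_H)\le\lambda\,\mathcal P_\Omega(\omega)\,\mathbb P_z^{\pi^b(\omega)}(\tau_H)$$
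whenever $(\omega,\pi)$ is $(\omega_0,\pi_{\tt exp})$ or $(\omega^t,\pi_z^*(\omega^t))$ for some $t$.

Assumption 5.6 of He et al. instead bounds the density ratio of entire online histories by a constant $\lambda_S$. The two coefficients can differ exponentially.

**Remark 5.2.** Take $H=2$, one task, two subgoals and a uniform $\pi^b$. Let one subgoal, determined by $z$, pay $1$ and let the other pay $0$. Then $\lambda=2$ is valid. By Markov's inequality, a Planner with regret at most $T/4$ picks the paying subgoal in at least $2T/3$ episodes with probability at least $1/4$. By Hoeffding's inequality, this event has pretraining probability at most $e^{-T/18}$. Hence $\lambda_S\ge e^{T/18}/4$.

### 5.2 Performance with Pretrained PAR System

The library now consists of $M$ documents held out from pretraining, without their expert labels or latent variables. Each is cut after an independent number of episodes, uniform on $\{\lfloor T_{\rm p}/2\rfloor,\dots,T_{\rm p}-1\}$. The Planner does not need to know $\pi^b$ or $\lambda$. The expectation in the regret includes the draw of the library.

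**Theorem 5.3 (Regret under Practical Setting).** *Suppose that $\pi_{\tt exp}$ is $\eta$-distinguishable, Assumptions 4.3 and 5.1 hold, and*
$$T_{\rm p}\ge2\lambda m_0+2,\qquad\lambda H\varepsilon_{\tt LLM}/p+H\varepsilon_{\tt Rep}\le10^{-8}\eta.\tag{4}$$
*Then, for every $z$, Algorithm 1 satisfies*
$$\mathrm{Reg}_z(T)\le H\min\{T,230\mathcal R\}+12800\,H^2T\,\frac{\lambda\varepsilon_{\tt LLM}}p+3H^{3/2}T\sqrt{\varepsilon_{\tt Rep}}.$$

*Proof.* See §C.1. ∎

The table compares this with Theorem 5.7 of He et al., omitting constants. There, $\Delta_{\tt LLM}$ bounds the LLM's average total variation error, $\Delta_{\tt Rep}^2$ bounds the Reporter's average $\chi^2$ error, and $\lambda_R\le1$ is a lower bound on state probabilities. In particular, $\varepsilon_{\tt Rep}\le\Delta_{\tt Rep}^2/\lambda_R$.

| Term | He et al. (2024) | Theorem 5.3 |
|---|---|---|
| Planning | $\tilde{\mathcal O}(H^{3/2}\sqrt{T/\eta})$ | $H\mathcal R$ |
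| LLM | $H^2T\lambda_S\Delta_{\tt LLM}$ | $H^2T(\lambda/p)\varepsilon_{\tt LLM}$ |
| Reporter | $H^2T(\Delta_{\tt Rep}+\Delta_{\tt Rep}^2/\eta)/\lambda_R$ | $H^{3/2}T\Delta_{\tt Rep}/\sqrt{\lambda_R}$ |
| Episodes per prompt | $T$ | $\lambda\eta^{-1}\log(HT/(p\eta))$ suffice |

The quantity $\varepsilon_{\tt LLM}$ is at most the average total variation error. It is also at most the excess cross-entropy, whereas $\Delta_{\tt LLM}$ scales with the square root of that loss.

The hypotheses of the two theorems are not nested, since ours requires held-out documents and (4). The accuracy required by (4) does not depend on $T$.

**Proposition 5.4 (Both error terms are necessary).** *Let $H\ge8$ and $N,\lambda\ge2$, and let $\varepsilon,\varepsilon'>0$ satisfy $\lambda NH\varepsilon\le1$ and $H\varepsilon'\le1$. Fix $T,T_{\rm p}$ and $M$. Consider a Planner that knows only these parameters, $\widehat{\mathtt{LLM}}$, $\pi_{\tt exp}$, the reward function, $M$ held-out documents and its own episodes. There are instances with $\eta=1$ and $p=1/N$ that satisfy Assumption 5.1 and, respectively,*

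*(i) $\varepsilon_{\tt LLM}\le\varepsilon$, $\varepsilon_{\tt Rep}=0$ and $\max_z\mathrm{Reg}_z(T)=\Omega(H^2T\lambda\varepsilon/p)$;*

*(ii) $\varepsilon_{\tt LLM}=0$, $\varepsilon_{\tt Rep}\le\varepsilon'$ and $\max_z\mathrm{Reg}_z(T)=\Omega(H^{3/2}T\sqrt{\varepsilon'})$.*

*Proof.* See §C.2. ∎

## 6 Conclusion

The minimax regret of the PAR system is of order $H\min\{T,\eta^{-1}\log(1+\eta\sqrt{NT})\}$, and selecting among fixed prompts attains it. The same design needs only one-episode coverage and has optimal dependence on both pretraining errors under (4). We leave open whether (4) can be relaxed, and whether the optimal rate can be reached with a number of LLM queries polylogarithmic in $N$.

# Appendix

## A Analysis of Algorithm 1

Both upper bounds follow from one statement about the library. Suppose that the triples $(z_i,Q_i,\pi_i)$ are i.i.d., where $z_i\sim\mathcal P_{\mathcal Z}$ is hidden from the Planner. Define
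$$a_i=D_{\rm H}^2(Q_i,P_{z_i}),\qquad b_i(\omega)=\mathbb E_{\tau_H\sim\mathbb P_{z_i}^{\pi^*_{z_i}(\omega)}}\sum_{h<H}D_{\rm H}^2\big(\pi_i(\cdot\mid\tau_h,\omega),\pi^*_{z_i}(\cdot\mid\tau_h,\omega)\big).$$

**Proposition A.1.** *Let $\pi_{\tt exp}$ be $\eta$-distinguishable and let Assumption 4.3 hold. Suppose that $\mathbb Ea_1\le p\eta/144000$, that $\mathbb Eb_1(\omega^t)\le B$ for all $t$, and that $H\varepsilon_{\tt Rep}\le\rho^2$. Then*
$$\mathrm{Reg}_z(T)\le227H\mathcal R+1600HTB/p+3HT\sqrt{H\varepsilon_{\tt Rep}}.$$

*Proof.* Put $\xi=\eta\sqrt{NT}$. Since $1/\gamma=\eta^{-1}\xi/(1+\xi)$ and $\gamma\le2$,
$$1/2\le1/\gamma\le\min\{\mathcal R,1/\eta\}.\tag{5}$$

For a fixed policy, the joint laws of states and trajectory under $\mathbb O$ and $\hat{\mathbb O}$ differ only in $H$ emission kernels. By backward induction, their affinity $1-D_{\rm H}^2$ is at least $(1-\varepsilon_{\tt Rep})^H$. Marginalizing out the states gives, for every $\pi$,
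$$D_{\rm H}^2(\mathbb P_z^\pi,\hat{\mathbb P}_z^\pi)\le H\varepsilon_{\tt Rep},\qquad|\mathcal J_z(\pi,\omega)-\hat{\mathcal J}_z(\pi,\omega)|\le H\sqrt{2H\varepsilon_{\tt Rep}}.\tag{6}$$

**Step 1. Grouping yields one committee per latent variable.**
Call $i$ *good* if $a_i\le\rho^2$, and *bad* otherwise. By Markov's inequality, $i$ is bad with probability at most $p/40$. Since $4k\le Mp\le5k$, the number of bad transcripts has mean at most $k/8$. For each $z'$, the number of good transcripts with $z_i=z'$ has mean at least $2k$.

By Chernoff bounds, with probability at least $1-(N+1)e^{-k/24}\ge1-1/T$, fewer than $k/4$ transcripts are bad and each latent variable has at least $k$ good ones.

The statistic averaged in Stage 1 lies in $[0,1]$ and has mean $D_{\rm H}^2(Q_i,Q_j)$. By Chernoff bounds and a union bound, with probability at least $1-1/T$, all pairs with $D_{\rm H}\le2\rho$ are linked and no pair with $D_{\rm H}>4\rho$ is linked. Let $\mathcal E$ be the intersection of the two events. Its complement contributes at most $2H$ to the regret.

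On $\mathcal E$, the good transcripts of each latent variable form a clique and survive. Every survivor is linked to a good transcript, so it lies within $5\rho$ of some $P_{z'}$. This $z'$ is unique because the laws $P_{z'}$ are at least $60\rho$ apart.

Survivors near the same $P_{z'}$ are connected through its clique. Survivors near different ones are at least $50\rho$ apart, so they are not linked. The components therefore correspond exactly to the latent variables. Moreover, at least $3k/4$ members of the committee $\mathcal C_z$ of the true $z$ are good and have $z_i=z$.

**Step 2. The true committee is nearly optimal.**
Work on $\mathcal E$. Fix $(\tau_h,\omega)$, and let $v(g)$ be the median in (3) for $\mathcal C_z$. At least $k/2$ of the values lie weakly above $v(g)$, and at least $k/2$ lie weakly below it. Hence at least $k/4$ members with $z_i=z$ have values at least as far from $\sqrt{\pi_z^*(g)}$ as $v(g)$ is. Summing over $g$,
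$$\|v-\sqrt{\pi_z^*}\|_2^2\le\frac4k\sum_{i:z_i=z}\|\sqrt{\pi_i}-\sqrt{\pi_z^*}\|_2^2.$$
Normalizing $v$ moves it by $|1-\|v\|_2|\le\|v-\sqrt{\pi_z^*}\|_2$. Thus, at every history,
$$D_{\rm H}^2(\bar\pi_{\mathcal C_z},\pi_z^*)\le\frac{16}k\sum_{i:z_i=z}D_{\rm H}^2(\pi_i,\pi_z^*).$$
Lemma D.3 and (6) now give
$$\max_\pi\hat{\mathcal J}_z(\pi,\omega)-\hat{\mathcal J}_z(\bar\pi_{\mathcal C_z},\omega)\le\frac{320H}k\sum_{i=1}^Mb_i(\omega)+3H\sqrt{H\varepsilon_{\tt Rep}}.\tag{7}$$
For $\omega=\omega^t$, the first term on the right is nonnegative and has expectation at most $1600HB/p$.

**Step 3. The true committee has small expected rank.**
If $n\ge T$, the regret is at most $Hn\le202H\mathcal R$, so assume $n<T$. Condition on the library and on Stage 1, with $\mathcal E$ holding.

The exploration trajectories are i.i.d. with law $\hat{\mathbb P}_z^{\pi_{\tt exp}}$. By (6), this law is within $6\rho$ of the representative of $\mathcal C_z$, which is at least $50\rho$ from every other representative. Since $(50\rho)^2\ge\eta/2$, Lemma D.4 shows that $\mathcal C_z$ loses each comparison with probability at most $e^{-n\eta/100}\le(1+\xi)^{-2}$. Its number of defeats $d$ therefore satisfies
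$$\mathbb Ed\le K:=\frac N{(1+\xi)^2}=\frac1{\gamma^2T}.$$
Let $j^*$ be the rank of $\mathcal C_z$. The first $j^*$ committees have at most $d$ defeats each, and there are $j^*(j^*-1)/2$ comparisons among them. Hence $j^*-1\le2d$.

**Step 4. Selection converts rank into regret.**
For $j\ge2$ we have $c_j=\gamma(j-1+K)$. By Step 3 and (5),
$$T\,\mathbb Ec_{j^*}\le3T\gamma K=3/\gamma\le3\mathcal R.$$
Comparing the sum with an integral and using (5) again,
$$\sum_{j=2}^N\frac1{c_j}\le\frac{\log(1+N/K)}\gamma\le\frac{1+2\log(1+\xi)}\gamma\le3\mathcal R.$$
Apply Lemma D.5 conditionally on Stages 1 and 2, and then average over Stage 2. The regret of Stage 3 relative to $\bar\pi_{\mathcal C_z}$ is at most $21H\mathcal R$.

Stage 2 costs at most $H(200\mathcal R+1)$, and the failure of $\mathcal E$ costs at most $2H$. Since $\mathcal R\ge1/2$, these three costs total at most $227H\mathcal R$. Adding (7) over all episodes completes the proof. ∎

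## B Proofs for Section 4: Perfect Setting

From now on, let $\zeta=p\eta/(10^7HT)$.

### B.1 Proof of Theorem 4.4

By (2), the predictive probabilities used to generate a transcript telescope, so its law is $\sum_z\mathcal P_{\mathcal Z}(z)P_z^{\otimes m_0}$. We may therefore introduce hidden variables $z_i\sim\mathcal P_{\mathcal Z}$ with $D_i\sim P_{z_i}^{\otimes m_0}$.

Lemma D.1 with $\eta'=\eta$ bounds the expected squared Hellinger error by $\zeta$ at each position of the next episode. Thus $\mathbb Eb_1(\omega)\le H\zeta$, and Lemma D.2 gives $\mathbb Ea_1\le10H\zeta$.

Suppose that only samples are available. Separately for each $i$ and each prompt, replace the next-token law by the empirical law of $\lceil|\mathfrak L|/\zeta\rceil$ samples, and cache the result. The triples $(z_i,Q_i,\pi_i)$ remain i.i.d. Each empirical law has expected $\chi^2$ error at most $\zeta$. By the triangle inequality, the two bounds above hold with $4\zeta$ in place of $\zeta$.

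In both cases, $\mathbb Ea_1\le40H\zeta\le p\eta/144000$, and $B=4H\zeta$ satisfies $1600TB/p\le1/2\le\mathcal R$. Proposition A.1 and the trivial bound $HT$ prove the theorem. ∎

### B.2 Proof of Theorem 4.6

We use fully observed instances with one task and a fixed initial state of reward zero. The first subgoal, called the arm, leads to an absorbing state that displays a signal and a payoff in $\{0,1\}$. The payoff is collected at each of the remaining $H-1$ steps, so the regret is $H-1$ times a bandit regret. The exploration policy plays a special arm $e$ with payoff $0$. Only this arm produces signals.

Let $R=\min\{T,\mathcal R\}/82$. Suppose, for a contradiction, that each of the following two instances admits a Planner with bandit regret at most $R$ for all $z$.

**Step 1. The cost of searching.**
Let $\mathcal Z=[N]$. Arm $i\in[N]$ pays $1$ if $z=i$ and $0$ otherwise. With probability $2\eta$, arm $e$ displays a uniformly random subset of $[N]$ containing $z$. Otherwise it displays a blank. Any two signal laws have affinity $1-2\eta+2\eta\cdot\frac12=1-\eta$, so $e$ is $\eta$-distinguishable.

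Some arm in $[N]$ is played with probability at most $1/2$ in the first episode, so $R\ge1/2$. Put $t_0=\lceil4R\rceil\le\min\{T,8R\}$.

Let $E_i$ be the event that arm $i$ is played within $t_0$ episodes and at most $8\eta t_0$ subsets are displayed before its first play. Under $z=i$, the probability of not playing $i$ within $t_0$ episodes is at most $R/t_0\le1/4$. The probability of seeing more than $8\eta t_0$ subsets in these episodes is at most $1/4$. Hence $\mathbb P_i(E_i)\ge1/2$.

Consider a reference environment in which all payoffs are $0$ and the displayed subsets are uniform among all subsets of $[N]$. Before the first play of $i$, each displayed subset multiplies the likelihood ratio of $\mathbb P_i$ to the reference by at most $2$, and nothing else changes it. At most $t_0$ of the events $E_i$ can occur together, so
$$\frac N2\le2^{8\eta t_0}\sum_i\mathbb P_{\rm ref}(E_i)\le2^{8\eta t_0}t_0.$$
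It follows that
$$N\le16Re^{45\eta R}.\tag{8}$$

**Step 2. The cost of ruling out alternatives.**
Let $\mathcal Z=\{0,\dots,N-1\}$ and $\Delta=\min\{1/4,N/(256R)\}$. Arm $0$ has mean $1/2$. Arm $j\ge1$ has mean $1/2+\Delta$ if $z=j$, and mean $1/2-\Delta$ otherwise.

If $z\ge1$, arm $e$ displays $z$ with probability $1-(1-\eta)^2$. In all other cases it displays a blank. The affinities are $1-\eta$ and $(1-\eta)^2$, so $e$ is $\eta$-distinguishable. We claim that
$$R\ge\tfrac18\Delta Te^{-24\eta R}.\tag{9}$$

We may assume $R\le\Delta T/8$. Let $n_j$ count the plays of arm $j$. The regret bound under $z=0$ gives $\mathbb E_0n_e\le2R$. It also gives some $i\ge1$ with $\mathbb E_0n_i\le R/(\Delta(N-1))\le T/8$. By Markov's inequality, the event $E=\{n_e\le8R,\ n_i\le T/2\}$ has $\mathbb P_0(E)\ge1/2$.

Let $\mathbb P'$ be the law under the payoffs of $z=i$ with all signals blank. Then
$$D_{\rm KL}(\mathbb P_0\|\mathbb P')=\mathbb E_0n_i\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16\Delta R}{N-1}\le\frac18.$$
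Pinsker's inequality gives $\mathbb P'(E)\ge1/4$. On an all-blank history, the likelihood ratio of $\mathbb P_i$ to $\mathbb P'$ is $(1-\eta)^{2n_e}$. Since $\eta\le1/2$,
$$\mathbb P_i(E)\ge\tfrac14(1-\eta)^{16R}\ge\tfrac14e^{-24\eta R}.$$
Under $z=i$, every other arm has gap at least $\Delta$. Hence $R\ge\mathbb P_i(E)\Delta T/2$, which is (9).

**Step 3. Combining the bounds.**
By (8), $\Delta\ge Ne^{-45\eta R}/(256R)$. Substituting into (9) gives $NT\le2048R^2e^{69\eta R}$. With $y=\eta R$,
$$\eta\sqrt{NT}\le46ye^{35y}\le e^{81y}-1.$$
Thus $R\ge\mathcal R/81$, contradicting the definition of $R$. ∎

## C Proofs for Section 5: Practical Setting

### C.1 Proof of Theorem 5.3

**Step 1. Pretraining episodes separate the latent variables.**
Cancelling $\mathbb P_z(\tau)$ in Assumption 5.1 gives $\pi_{\tt exp}(\tau)\le\lambda\mathcal P_\Omega(\omega_0)\pi^b(\tau\mid\omega_0)$ whenever some $\mathbb P_z(\tau)$ is positive. The squared Hellinger distance between the laws of a pretraining episode under $z\ne z'$ is therefore
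$$\frac12\sum_{\omega,\tau}\mathcal P_\Omega(\omega)\pi^b(\tau\mid\omega)\Big(\sqrt{\mathbb P_z(\tau)}-\sqrt{\mathbb P_{z'}(\tau)}\Big)^2\ge\frac\eta\lambda.$$
Every transcript has at least $\lambda m_0$ episodes, so Lemma D.1 applies with $\eta'=\eta/\lambda$.

**Step 2. Change of measure in the last episode.**
Let $z_1$ be the latent variable of $D_1$. Append an episode drawn from $\mathbb P_{z_1}^\pi$ with task $\omega$, where $(\omega,\pi)$ is one of the pairs in Assumption 5.1 for $z_1$. Given the length of $D_1$, the joint law of $z_1$, $D_1$ and this episode is at most $\lambda$ times its pretraining law.

The expected squared Hellinger error between $\mathtt{LLM}$ and $\widehat{\mathtt{LLM}}$, summed over a whole document, is $2HT_{\rm p}\varepsilon_{\tt LLM}$. The cut is uniform over at least $T_{\rm p}/2$ places. Hence the expected error summed over the appended episode is at most $4\lambda H\varepsilon_{\tt LLM}$.

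**Step 3. Conclusion.**
At each position,
$$D_{\rm H}^2(\widehat{\mathtt{LLM}},\mathtt{LLM}_{z_1})\le2D_{\rm H}^2(\widehat{\mathtt{LLM}},\mathtt{LLM})+2D_{\rm H}^2(\mathtt{LLM},\mathtt{LLM}_{z_1}).$$
Set $B=8\lambda H\varepsilon_{\tt LLM}+2H\zeta$. Summing over subgoal positions gives $\mathbb Eb_1(\omega^t)\le B$. Summing over observation positions and applying Lemma D.2 gives $\mathbb Ea_1\le10B$.

By (4), $10B\le3\cdot10^{-6}p\eta\le p\eta/144000$ and $H\varepsilon_{\tt Rep}\le\rho^2$. The theorem follows from Proposition A.1, the inequality $3200TH\zeta/p\le\mathcal R$, and the trivial bound $HT$. ∎

### C.2 Proof of Proposition 5.4

Both constructions have one task, subgoals $\{0,1\}$ and a uniform prior on $[N]$. Observations display $z$ from step 2 onward, so $\eta=1$. *Live* states pay $1$, all other states pay $0$, and *dead* states are absorbing.

The instances are indexed by a function $\phi:U\to\{0,1\}$ on a large finite set of labels. We draw $\phi$ uniformly and bound the average regret, which gives the same bound for some fixed $\phi$.

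**Part (i).** States are observed exactly. The first subgoal leads to a live state if it is $1$, and to a dead state otherwise. Under $z=1$, a live state at steps $2,\dots,H-1$ independently carries a uniform label $u\in U$ with probability $q=\lambda N\varepsilon$. At a labelled state, subgoal $\phi(u)$ keeps the system live and the other subgoal leads to a dead state. Unlabelled live states stay live.

The expert starts with $1$, answers $\phi(u)$ at labels, and plays $0$ elsewhere. The behavior policy does the same, except that it starts with $1$ only with probability $1/\lambda$. The exploration policy always plays $0$. Assumption 5.1 holds because $\lambda\ge2$.

The ideal LLM's predictions involve $\phi$ only at the two positions following a labelled observation. Let $\widehat{\mathtt{LLM}}$ output fixed distributions there and use the ideal, $\phi$-free rule elsewhere. A pretraining episode contains at most $Hq/(\lambda N)=H\varepsilon$ labels in expectation. Hence $\varepsilon_{\tt LLM}\le\varepsilon$.

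Let $z=1$ and $|U|\ge2H(T+MT_{\rm p})$. An episode that starts with subgoal $0$ loses $H-1$. Otherwise, a label appears by step $\lfloor H/2\rfloor$ with probability at least $1-e^{-qH/4}\ge qH/8$. The first such label is new to the Planner with probability at least $1/2$. In that case the Planner errs with probability $1/2$ and loses at least $H/2$. The regret per episode is thus at least $qH^2/64$.

**Part (ii).** Choose an odd $L\in[H/4,H/2]$. The initial state is a uniform pair $(u,\sigma)\in U\times\{0,1\}$, and the pair persists for $L$ steps. During these steps, the Reporter displays $u$ and a coin flip. The subgoal at step $L$ leads to an absorbing live state if it equals $\sigma$, and to a dead state otherwise.

Under $\mathbb O$ the coins are fair, so every policy is optimal. Take the expert, behavior and exploration policies to be uniform, and take the LLM to be perfect. Coverage holds, and neither the LLM nor the documents depend on $\phi$. Under $\hat{\mathbb O}$, each coin equals $\sigma\oplus\phi(u)$ with probability $(1+\sqrt{\varepsilon'})/2$. This gives $\varepsilon_{\tt Rep}\le\varepsilon'$.

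If $u$ has not occurred earlier in deployment, the Planner's information is independent of $\sigma$. Its success probability is therefore at most $1/2+T/|U|$.

A policy that knows $\phi$ can take a majority vote. As a function of the coin accuracy $\theta$, its success probability has derivative
$$L\binom{L-1}{(L-1)/2}\big(\theta(1-\theta)\big)^{(L-1)/2}=\Omega(\sqrt L)\qquad\text{for }|2\theta-1|\le L^{-1/2}.$$
It therefore succeeds with probability $1/2+\Omega(\sqrt{H\varepsilon'})$. Success is worth at least $H/2$, so the claim follows for large $|U|$. ∎

## D Technical Lemmas

**Lemma D.1 (Posterior concentration).** *Consider a $z$-independent rule for collecting an episode, whose laws under distinct latent variables satisfy $D_{\rm H}^2\ge\eta'$. Let $S$ consist of $m\ge m_0\eta/\eta'$ independent such episodes under $z$, followed by a fixed-length prefix of an episode from $\mathbb P_z^\pi$, for any policy and task. Under Assumption 4.3,*
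$$\mathbb E\,D_{\rm H}^2\big(\mathtt{LLM}(\cdot\mid S),\mathtt{LLM}_z(\cdot\mid S)\big)\le\zeta.$$

*Proof.* Put $w_{z'}=\mathbb P(z'\mid S)/\mathbb P(z\mid S)$. By (2) and $D_{\rm H}^2\le D_{\rm TV}$, the squared distance is at most
$$1-\mathbb P(z\mid S)\le\min\Big\{1,\sum_{z'\ne z}w_{z'}\Big\}\le\sum_{z'\ne z}\sqrt{w_{z'}}.$$
Each complete episode multiplies $\mathbb E\sqrt{w_{z'}}$ by at most $1-\eta'$, and the final prefix multiplies it by at most $1$. Also, $\sum_{z'}\sqrt{\mathcal P_{\mathcal Z}(z')/\mathcal P_{\mathcal Z}(z)}\le\sqrt{N/p}\le1/p$. The expectation is thus at most $e^{-m_0\eta}/p\le\zeta$. ∎

**Lemma D.2 (Hellinger subadditivity).** *Let $P$ and $Q$ be laws of $(X_1,\dots,X_L)$ with conditional kernels $P_l$ and $Q_l$. Then $D_{\rm H}^2(P,Q)\le10V$, where $V=\mathbb E_P\sum_lD_{\rm H}^2(P_l,Q_l)$.*

*Proof.* Work under $P$, and let $W_l=\prod_{i\le l}\sqrt{Q_i(X_i)/P_i(X_i)}$ with $W_0=1$. Let $\sigma$ be the first $l$ with $W_l>2$, or $L$ if there is none. Since
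$$\mathbb E[W_{l-1}-W_l\mid X_{<l}]=W_{l-1}D_{\rm H}^2(P_l,Q_l),$$
we have $1-\mathbb EW_\sigma\le2V$. As $W_l^2$ is a supermartingale, $\mathbb E(W_\sigma-1)^2\le2(1-\mathbb EW_\sigma)\le4V$. Finally, $w\le2(w-1)^2$ for $w\ge2$, so
$$1-D_{\rm H}^2(P,Q)=\mathbb EW_L\ge\mathbb E[W_\sigma\mathbf 1\{W_\sigma\le2\}]\ge\mathbb EW_\sigma-2\mathbb E(W_\sigma-1)^2\ge1-10V.\qquad∎$$

**Lemma D.3 (Imitating an optimal policy).** *For every $z$, $\omega$ and $\pi$,*
$$\mathcal J_z(\pi_z^*,\omega)-\mathcal J_z(\pi,\omega)\le20H\,\mathbb E_{\mathbb P_z^{\pi_z^*}}\sum_{h<H}D_{\rm H}^2\big(\pi(\cdot\mid\tau_h,\omega),\pi_z^*(\cdot\mid\tau_h,\omega)\big).$$

*Proof.* View histories as the states of an MDP. Let $F$ be the event that some chosen subgoal fails to maximize the optimal action value. Optimality implies $\mathbb P_z^{\pi_z^*}(F)=0$.

Consider following $\pi$ until it proposes such a subgoal, and acting greedily from that step on. This policy is optimal, and it agrees with $\pi$ outside $F$. The value gap is therefore at most $H\,\mathbb P_z^\pi(F)\le2HD_{\rm H}^2(\mathbb P_z^{\pi_z^*},\mathbb P_z^\pi)$. Now apply Lemma D.2. ∎

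**Lemma D.4 (Robust comparison).** *Suppose that $D_{\rm H}(P',P)\le D_{\rm H}(P,Q)/8$, and let $f=(Q-P)/(Q+P)$ with $0/0=0$. For i.i.d. $X_1,\dots,X_n\sim P'$,*
$$\mathbb P\Big(\sum_tf(X_t)\ge0\Big)\le\exp\big(-nD_{\rm H}^2(P,Q)/50\big).$$

*Proof.* Let $\Lambda=\sum(Q-P)^2/(Q+P)\ge2D_{\rm H}^2(P,Q)$. Then $|f|\le1$, $\mathbb E_Pf=-\Lambda/2$ and $\mathbb E_Pf^2\le\Lambda$. Put $u=\sqrt{P'}-\sqrt P$, so that $\|u\|_2\le\sqrt\Lambda/8$ and $P'-P=2u\sqrt P+u^2$. The Cauchy–Schwarz and triangle inequalities give
$$\mathbb E_{P'}f\le-\frac\Lambda2+2\|u\|_2\sqrt\Lambda+\|u\|_2^2\le-\frac{15\Lambda}{64},\qquad\mathbb E_{P'}f^2\le(\sqrt\Lambda+\|u\|_2)^2\le\frac{81\Lambda}{64}.$$
Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb E_{P'}e^{f/11}\le e^{-\Lambda/100}$. Markov's inequality finishes the proof. ∎

**Lemma D.5 (Biased Tsallis-INF).** *Run Stage 3 for $T'\le T$ rounds with any $c_1=0$ and $c_2,\dots,c_N>0$. Suppose that $\ell_s\in[0,1]$ has mean $\mu_{s,A_s}$ given the past and $A_s$, for fixed numbers $\mu_{s,j}$. Put $\Sigma=\sum_{j\ge2}1/c_j$. Then, for every $j^*$,*
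$$\mathbb E\sum_{s\le T'}(\mu_{s,A_s}-\mu_{s,j^*})\le2Tc_{j^*}+5\Sigma.$$

*Proof.* Put $\beta=2\sqrt T\ge2$, and define on the simplex
$$G_s(y)=\langle y,\hat L_s+(T+s)c\rangle-2\beta\sum_j\sqrt{y_j}.$$
The point $x=x_s$ minimizes $G_{s-1}+\langle\cdot,c\rangle$ and lies in the relative interior. Let $v_j=\ell_s(\mathbf 1\{A_s=j\}/x_j-1)$, so that $v_j\ge-1$ and $\langle x,v\rangle=0$. With $u_j=\sqrt{y_j}-\sqrt{x_j}$, first-order optimality gives
$$G_s(y)=G_{s-1}(x)+\langle x,c\rangle+\ell_s+\sum_j\Big[(y_j-x_j)v_j+\frac{\beta u_j^2}{\sqrt{x_j}}\Big].$$
Since $y_j-x_j=2\sqrt{x_j}u_j+u_j^2$ and $v_j\ge-\beta/(2\sqrt{x_j})$, the $j$-th bracket is at least
$$2\sqrt{x_j}u_jv_j+\frac{\beta u_j^2}{2\sqrt{x_j}}\ge-\frac{2x_j^{3/2}v_j^2}\beta.$$
Given the past, $\mathbb Ev_j^2\le(1-x_j)/x_j$. Moreover, $1-x_1\le\sum_{j\ge2}\sqrt{x_j}$, so the AM–GM inequality gives
$$\frac2\beta\sum_j\sqrt{x_j}(1-x_j)\le\frac4\beta\sum_{j\ge2}\sqrt{x_j}\le\langle x,c\rangle+\frac\Sigma T.$$
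Therefore $\mathbb E\min G_s\ge\mathbb E\min G_{s-1}+\mathbb E\ell_s-\Sigma/T$.

Minimizing each coordinate separately gives $\min G_0\ge-2\beta-4\Sigma$. Since the loss estimates are unbiased,
$$\mathbb E\min G_{T'}\le\mathbb EG_{T'}(e_{j^*})\le\sum_s\mu_{s,j^*}+2Tc_{j^*}-2\beta.$$
Summing the one-step inequalities over $s$ proves the lemma. ∎
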